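# SPECTRUM-BLIND NONUNIFORM SAMPLING NEAR THE LANDAU DENSITY WITH POLYLOGARITHMIC WORD LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider length-$N$ sequences whose spectrum has a uniformly random support of fixed occupancy $\Omega\in(0,1)$ and i.i.d. Gaussian nonzero values. Suppose that the sampling pattern is random and the samples suffer white Gaussian noise at a high signal-to-noise ratio $\beta$. Nearly correct support recovery then requires the sampling density to exceed $\Omega$ by at least a constant times $1/\log\beta$. We show that this law is not fundamental. There are periodic patterns for which, as $N\to\infty$, both the excess density and the fraction of misclassified frequencies are at most $\exp(-(\log\beta)^c)$. At finite length, for $N$ a large power of two, $\Omega N+N^{1-\kappa}$ samples of $(\log N)^C$ bits each give exact support recovery with probability $1-1/N$. With equally many random samples, $\log\beta$ has to grow like a power of $N$. Here $\kappa>0$ is absolute, while $c,C>0$ depend on $\Omega$.

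## 1. INTRODUCTION

A multiband signal can be reconstructed from samples whose density equals its spectral occupancy $\Omega$, the Landau density [1]. Feng and Bresler [2] showed that this density can be approached without knowing the spectral support. Gastpar and Bresler [3] asked how large the *redundancy* $\rho-\Omega$ of the sampling density $\rho$ must be once the samples are quantized. They derived a necessary condition that depends on the sampling pattern, and evaluated it for an idealized pattern with orthogonal columns. The resulting redundancy is of order $1/\log\beta$, that is, inversely proportional to the word length. They left open which patterns are best under distortion.

Bounds with the same logarithmic dependence were later obtained for matrices with i.i.d. entries [4], and random Fourier sampling was analyzed by the replica method in [5]. With general linear measurements, any fixed positive redundancy suffices when the noise is small enough [6]. Spatial coupling [7, 8] and polarization [9] give structured measurements that approach the limit, and [10] applies coupling to non-instantaneous time samples. To our knowledge, no sampling pattern has been shown to achieve a redundancy $o(1/\log\beta)$.

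There is a plausible reason to expect that none does. The support has entropy proportional to $N$. If $\Omega N$ samples are spent on the nonzero values, then the surplus samples, carrying about $\log\beta$ nats each, seem to have to pay for this entropy.

In this paper, we show that this reasoning is right for random patterns (Theorem 1) and wrong in general. We construct patterns whose surplus samples carry only $o(N)$ bits in total, and which nevertheless identify the support exactly (Theorem 2). At fixed signal-to-noise ratio (SNR), the redundancy becomes $\exp(-(\log\beta)^c)$ (Theorem 3). All three results are for the Gaussian signal model of [3].

The main step concerns the bunched pattern, which is usually avoided because it is ill-conditioned. Take a block of $L$ frequencies and just as many consecutive samples as there are active frequencies. Every support of that size explains the data. We prove that the posterior distribution nevertheless determines the support up to $L^{1/5}$ positions. The next sample can then be predicted, with an accuracy that varies enormously from block to block, and this variation replaces the surplus samples.

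The coset-by-coset rate assignment below is in the spirit of multilevel and polar coding [9]. The role of the unequal accuracies resembles that of power allocation in superposition codes [11], although here they are produced by the random support itself.

## 2. NONUNIFORM SAMPLING

Let $x(n)=N^{-1/2}\sum_k X(k)e^{2\pi ikn/N}$. The support $\underline K$ of $X$ is uniform among the sets of size $q=\lfloor\Omega N\rfloor$, and the nonzero values form a vector $S\sim\mathcal N_c(0,I_q)$. A pattern $\underline c$ of $p=\rho N$ time indices, chosen independently of the signal, produces

$$y=x_{\underline c}+z=A_{\underline c,\underline K}S+z,$$

where $A_{\underline c,\underline K}$ is a submatrix of the unitary inverse DFT. For a support estimate $\hat K$, let $\delta=E|\hat K\triangle\underline K|/N$.

Logarithms are natural and $h$ is the binary entropy. Unless stated otherwise, $c,C$ are positive constants that depend only on $\Omega$ and may change from line to line. All lengths are assumed sufficiently large.

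We mostly work in the *Bernoulli model*, in which the frequencies are active independently with probability $\Omega$. Conditioning on $|\underline K|=q$ multiplies probabilities by at most $C\sqrt N$.

Let $N=LM$, with $L$ and $M$ powers of two, and let $\omega=e^{2\pi i/L}$. For $0\le j<M$, *block* $j$ consists of the coefficients $X(j+Ml)$, $l\in\mathbb Z_L$. Denote its support by $K_j\subset\mathbb Z_L$, and put

$$Z_{j,m}=\sum_l X(j+Ml)\,\omega^{lm},\qquad 0\le m<L.$$

The blocks are i.i.d. in the Bernoulli model, and

$$x(m+Ln)=N^{-1/2}\sum_j e^{2\pi ijn/M}\,e^{2\pi ijm/N}Z_{j,m}.\tag{1}$$

Our patterns have the form $\{m+Ln:0\le m<L,\ n\in T_m\}$. The density of $T_m\subset\mathbb Z_M$ will be slightly above

$$s_m=P(|K_j|>m),\qquad\text{where}\quad\sum_m s_m=\Omega L.\tag{2}$$

The decoder finds the $Z_{j,m}$ in the order of increasing $m$. Blocks with $|K_j|<m$ are already determined when $m$ is reached. Treating all other blocks as unknowns in Eqn. (1) would require the density $P(|K_j|\ge m)$ and waste about one sample per block. The difficulty is to avoid this waste.

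## 3. RANDOM SAMPLING PATTERNS

We first consider a known support. Let $F$ be the unitary $M\times M$ inverse DFT, and let $\epsilon=M^{-2\kappa}$ for a small absolute constant $\kappa>0$. Let $U\subset\mathbb Z_M$ contain each point independently, with a common probability at most $s+1/M$. Let $T$ be an independent uniform subset of size $\min(M,\lceil(s+\epsilon)M\rceil)$. We bound the conditioning of $F_{T,U}$, and may assume $s+\epsilon<1$.

By Hoeffding's inequality, with probability $1-M^{-5}$ we have $u:=|U|\le(s+\epsilon/4)M$, and the projection $\Pi=F\,\mathrm{diag}(1_U)F^H$ has off-diagonal entries of modulus at most $M^{-1/2}\log M$. Its diagonal is constant. Fix such a $U$.

We use the sequential construction of a determinantal process [12]. While $\Pi$ has rank $d>0$, write $v_l=\Pi_{ll}$, choose $l$ with probability $v_l/d$, and subtract $\xi_{ab}=\Pi_{al}\Pi_{lb}/v_l$ from each $\Pi_{ab}$. The set $T^*$ of chosen indices has distribution $|\det F_{T^*,U}|^2$. The cofactor and Cauchy–Binet formulas give $E\|F_{T^*,U}^{-1}\|_F^2\le u(M-u+1)$, as in [13]. Hence, with probability $1-2M^{-4}$,

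$$\|F_{T^*,U}^{-1}\|\le M^3,\qquad|\det F_{T^*,U}|^2\ge M^{-4}\tbinom Mu^{-1}.\tag{3}$$

It suffices to couple $T^*$ with $T$ so that $T^*\subset T$.

First, we show that the choices are nearly uniform. Stop the process as soon as one of the following occurs:

- (a) $d<\epsilon^3M$;
- (b) an off-diagonal entry exceeds $M^{-1/4}$ in modulus;
- (c) two unchosen indices satisfy $|v_a-v_b|>\epsilon^5$.

Before stopping, the unchosen $v_l$ have mean at least $\epsilon^3$, so the ratio of any two is at least $1-\epsilon^2$.

Consider $Q=\sum_{a\ne b}|\Pi_{ab}|^{40}$. Since $E\xi_{ab}=\Pi_{ab}/d$, the first-order term in its increment has nonpositive mean. The Taylor remainder for one entry is at most $C(|\Pi_{ab}|^{38}|\xi_{ab}|^2+|\xi_{ab}|^{40})$. With probability at most $2/d$ we have $l\in\{a,b\}$, and then $\xi_{ab}=\Pi_{ab}$. Otherwise $|\Pi_{lb}|\le2v_l$, and the remainder is at most

$$C(|\Pi_{ab}|^{40}+|\Pi_{al}|^{40})\,|\Pi_{lb}|^2/v_l^2.$$

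Multiply by $v_l/d$ and sum, using $\sum_l|\Pi_{lb}|^2=v_b$. The mean increment of $Q$ is thus at most $CQ/d$. At the stopping time, $EQ\le\epsilon^{-C}M^{-18}\log^{40}M$ with an absolute $C$. For small $\kappa$, (b) therefore has probability at most $M^{-7}$.

Next, the decrement $|\Pi_{al}|^2v_l^{-1}1_{l\ne a}$ of $v_a$ has conditional mean $v_a(1-v_a)/d$ and is at most $2M^{-1/2}\epsilon^{-3}$. Its conditional variances sum to at most $2M^{-1/2}\epsilon^{-6}$. By Freedman's inequality [14], with probability $1-M^{-5}$ all partial sums of the centered decrements are at most $M^{-1/5}$ in modulus. Since $v(1-v)$ is 1-Lipschitz, Gronwall's inequality gives, for unchosen $a,b$,

$$|v_a-v_b|\le2M^{-1/5}\prod_{\epsilon^3M\le d\le M}(1+1/d)<\epsilon^5.$$

This excludes (c).

Now propose i.i.d. uniform indices, and let $T$ consist of the first $|T|$ distinct ones. Generate $T^*$ by accepting a proposal $l$ with probability $v_l/\max_a v_a$. Before stopping, an index proposed for the first time is rejected with probability at most $\epsilon^2$. By Chernoff's bound, with probability $1-M^{-5}$ this phase uses at most $u+\epsilon M/4$ distinct indices.

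After stopping by (a), we have $\max v_a\le2\epsilon^2$, since at least $3\epsilon M/4$ indices are unchosen at that time and the $v_a$ only decrease. Each further proposal is accepted with probability at least $d/(2\epsilon^2M)$. After $\lfloor\epsilon M/2\rfloor$ of them, the expected rank is at most $Me^{-1/(5\epsilon)}$. Thus $T^*\subset T$ with probability $1-CM^{-5}$, and Eqn. (3) gives our first lemma.

**Lemma 1 (Known Support).** *With probability at least $1-M^{-3}$, we have $\|F_{T,U}w\|\ge M^{-3}\|w\|$ for all $w$, and $\det(F_{T,U}^HF_{T,U})\ge M^{-4}\binom M{|U|}^{-1}$.*

This lets us evaluate the necessary condition of [3] for a random pattern with $p\ge q$. Let $z\sim\mathcal N_c(0,\beta^{-1}I)$. The chain rule, the capacity of the Gaussian channel, and Fano's inequality applied to each frequency give

$$p\log(1+\beta\Omega)\ge\log\tbinom Nq-Nh(\delta)+E\log\det(I+\beta A_{\underline c,\underline K}^HA_{\underline c,\underline K}).\tag{4}$$

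Apply Lemma 1 with $M=N$ and a Bernoulli set $U$ of density $s=\Omega-2\epsilon$. We can arrange $T\subset\underline c$ and, with probability $1-N^{-3}$, also $U\subset\underline K$ and $|U|\ge q-3\epsilon N$. The determinant in Eqn. (4) is then at least $\beta^{|U|}\det(F_{T,U}^HF_{T,U})$, and it is always at least 1. For $\beta\ge2$, its expected logarithm is therefore at least $q\log\beta-\log\binom Nq-C\epsilon N\log\beta$. Substitution yields:

**Theorem 1 (Necessary Condition for Random Patterns).** *For a uniformly random pattern with $p\ge q$, and white Gaussian noise with SNR $\beta\ge2$, every support estimator satisfies*

$$(\rho-\Omega+CN^{-2\kappa})\log\beta\ \ge\ \rho\log\frac1{\Omega+1/\beta}-h(\delta).$$

For small $\delta$ and large $\beta$, the right side is bounded below by a positive constant.

## 4. THE BUNCHED PATTERN

We now study a single block, with coefficients $X_l$, support $K\subset\mathbb Z_L$ and samples $Z_0,Z_1,\dots$. Define

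$$V_K(x)=\sum_{k\in K\setminus\{x\}}\log|\omega^x-\omega^k|,\qquad g(K)=-\min_{x\in\mathbb Z_L}V_K(x).$$

Since $\prod_{k\ne0}|1-\omega^k|=L$, we always have $g(K)\le L$. Put $G(k)=-\log|1-\omega^k|$ for $k\ne0$, and $G(0)=\log L$. Then $\sum_kG(k)=0$ and $V_K=-G*1_K+(\log L)1_K$.

A *dyadic interval* is a set $\{j\ell,\dots,(j+1)\ell-1\}$, where $\ell\in\{1,2,4,\dots,L\}$. Let $\mathcal N(D)$ be the number of dyadic intervals that meet $D$. Thus $|D|\le\mathcal N(D)\le|D|\log_2(2L)$. Counting binary trees shows that at most $4^n$ sets have $\mathcal N(D)=n$.

Set $w=\max\{\Omega/(1-\Omega),(1-\Omega)/\Omega\}$ and $\alpha=\log(128w)+4$. We use a large constant $\Lambda$, determined by $\alpha$ and $\Omega$ in Section 4.2. We then use a small constant $\theta\le1/1000$, determined by $\Lambda$ and $\Omega$ in Section 4.1. Write $\zeta=\exp(-L^{\theta/2})$.

### 4.1. Regular supports

Let $I$ be a dyadic interval whose length $\ell$ is a power of 4 in $[L^{1/100},L^{1/50}]$, and let $I^-$ be its last quarter. We say that $I$ *covers* a point $x\in I$ if

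$$V_K(x)\ge\max_{I^-}V_K+\Lambda\sqrt\ell.$$

Call $K$ *regular* if the following hold, where $d$ is the cyclic distance.

- **(R1)** Every arc $I$ with $|I|\ge L^{1/200}$ satisfies $|K\cap I|\ge\Omega|I|/2$.
- **(R2)** $|V_K(x)-V_K(y)|\le L^\theta\sqrt{d(x,y)}$ for all $x,y$.
- **(R3)** For every $\lambda\ge L^{1/20}$, at most $\lambda^2L^{-\theta}$ uncovered points satisfy $V_K\le-g(K)+\lambda$.

Call $K$ *typical* if every set obtained from it by deleting at most 14 points is regular. By (R1) and (R2), for $1\le n\le L^{3/5}$, the $n$ points of a regular $K$ nearest to a minimizer of $V_K$ satisfy

$$V_K\le-g(K)+L^{1/100}\sqrt n.\tag{5}$$

To see that most supports are typical, let $K$ be uniform of size $n$, where $|n-\Omega L|\le2L^{1/2+\theta/4}$. The Komlós–Major–Tusnády coupling for Bernoulli bridges [15] provides a Brownian bridge $B$ on $[0,L]$, with variance parameter $\Omega(1-\Omega)$, such that

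$$E\exp\Big(c\max_k\big||K\cap[0,k)|-kn/L-B(k)\big|\Big)\le\exp\big(C\log^2L+C(n-\Omega L)^2/L\big).$$

The maximum is therefore at most $L^{2\theta/3}$, except with probability $o(\zeta)$. This and Gaussian tail bounds give (R1).

Define $\mathcal B(x)=\int_0^L\log|\omega^x-\omega^y|\,dB(y)$. For $k\ne0$, the $k$th Fourier coefficient of this kernel has modulus $1/(2|k|)$. That of the sawtooth kernel has modulus $1/(2\pi|k|)$. Hence $\mathcal B$ has the law of $\pi(B-L^{-1}\int B)$. In particular, it has the increments of a Brownian bridge, and $\mathcal B(x)$ has variance $\pi^2\Omega(1-\Omega)L/12$.

In $G*1_K$, replace $1_K(k)-n/L$ by $B(k+1)-B(k)$. By summation by parts, the error is $O(L^{2\theta/3}\log L)$. At each integer point, the result differs from $-\mathcal B$ by a centered Gaussian variable of bounded variance. Except with probability $o(\zeta)$, we thus have

$$\max_{x\in\mathbb Z_L}|V_K(x)-\mathcal B(x)|\le L^{3\theta/4},\tag{6}$$

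and this remains true after deleting up to 14 points. Property (R2) follows from Gaussian tail bounds.

For (R3), treat the two halves of $[0,L]$ separately. On each, the increments of $\mathcal B$ have density at most $\sqrt2$ with respect to those of a Brownian motion $W$, so we may work with $W$.

There are $k\ge c\log L$ admissible lengths $4^i$. Let $\ell_2$ be the least power of two that is at least $L^{1/10}$. In each dyadic interval of length $\ell_2$, all but a fraction $e^{-ck}$ of the points lie in the first quarter of their interval of length $4^i$ for at least $k/8$ admissible $i$. This follows by counting zero digits in base 4.

Fix such a point $x$, and let $k'\ge k/8$ be the number of these indices $i$. By Eqn. (6), $x$ is covered if one of the events

$$E_i=\{W(x+y)-W(x)\le-2\Lambda2^i\ \text{ for all }\ 4^i/2\le y\le4^i\}$$

occurs. The variables $Y_i=2^{-i}(W(x+4^i)-W(x))$ have a covariance matrix of bounded norm. A chi-square bound shows that, except with probability $e^{-k'}$, at least half of our indices satisfy $Y_{i-1}\le C$. For each such index, $E_i$ has probability at least some $p_0(\Lambda,\Omega)>0$ given the path up to $x+4^{i-1}$. So the probability that no $E_i$ occurs is at most $e^{-k'}+(1-p_0)^{k'/2}$.

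For small enough $\theta$, the expected fraction of points not covered in this way is at most $L^{-3\theta}$. Points that are congruent modulo the largest admissible length use disjoint increments. Apply Hoeffding's inequality to each residue class. Except with probability $o(\zeta)$, every dyadic interval of length at least $\ell_2$ then has uncovered fraction at most $2L^{-3\theta}$.

Last, fix a dyadic length $\ell$ and a level $a$. Whenever $W\le a+3\sqrt\ell$, it falls below $a$ within time $\ell$ with probability at least $c$. By the strong Markov property, the probability of reaching $(-\infty,a+3\sqrt\ell]$ in $L^\theta$ dyadic intervals of length $\ell$, without ever falling below $a$, is at most $Ce^{-cL^\theta}$. Take a union bound over $\ell$ and over $a=j\sqrt\ell$ with $|j|\le L$. Except with probability $o(\zeta)$, the set $\{V_K\le-g(K)+\sqrt\ell\}$ then meets at most $2L^\theta$ dyadic intervals of length $\ell$, for every $\ell$. Choosing $\ell$ between $\lambda^2$ and $2\lambda^2$, or $\ell=L$ if $\lambda^2>L$, gives (R3). In summary:

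**Lemma 2 (Typical Supports).** *If $|n-\Omega L|\le2L^{1/2+\theta/4}$, a uniform $n$-subset $K$ can be coupled with $\mathcal B$ so that, with probability at least $1-\zeta$, it is typical and satisfies Eqn. (6).*

### 4.2. Exchange of frequencies

For $S\subset\mathbb Z_L$, let $\Delta(S)=\prod_{x<y;\ x,y\in S}|\omega^x-\omega^y|$ be the modulus of the Vandermonde determinant. Let $K$ be regular with $|K|=m$. Let $|K'|\ge m$, and suppose that $D=K\triangle K'$ has at least $L^{1/5}$ points. Let $K''$ be any $m$-set with $K\cap K'\subset K''\subset K'$. We look for an $m$-subset of $K\cup K'$ whose determinant is much larger than the geometric mean of $\Delta(K)$ and $\Delta(K'')$.

For a real function $\mu$ on $\mathbb Z_L$, put $\mathcal E(\mu)=\langle\mu,G*\mu\rangle$. Then $\mathcal E(1_S)=|S|\log L-2\log\Delta(S)$. For $0<k<L$ and $y=k/L$, the Fourier series of the logarithm gives

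$$\hat G(k)=\frac12\sum_{j\ge0}\Big(\frac1{j+y}+\frac1{j+1-y}-\frac2{j+1}\Big)\in\Big(0,\frac1{2y(1-y)}\Big].$$

So $\mathcal E$ is positive semidefinite. Moreover, if $\mu$ has total mass zero, then

$$\mathcal E(\mu)\le C\sum_{I\text{ dyadic}}\mu(I)^2.\tag{7}$$

Indeed, let $f=G*\mu$, and let $f_{I'},f_{I''}$ be its averages on the halves of $I$. The Haar expansion reads

$$\mathcal E(\mu)=\tfrac12\sum_I(\mu(I')-\mu(I''))(f_{I'}-f_{I''}).$$

The rectangles $I'\times I''$ are disjoint. By Parseval's formula and the bound on $\hat G$,

$$\sum_I(f_{I'}-f_{I''})^2\le4\sum_{x\ne y}\frac{(f(x)-f(y))^2}{d(x,y)^2}\le C\mathcal E(\mu).$$

Eqn. (7) follows by Cauchy–Schwarz.

Put $\bar\mu=(1_K+1_{K''})/2$. It is at most $1/2$ on $D$ and at least $1/2$ on $K$. Consider a *transfer* $\nu=\nu^+-\nu^-$ of total mass zero, with

$$0\le\nu^+\le\tfrac12 1_D,\qquad0\le\nu^-\le\tfrac12 1_K.$$

Then $\mu=\bar\mu+\nu$ takes values in $[0,1]$, has mass $m$, and is supported on $K\cup K'$. With $e=1_{K''}-1_K$, use the parallelogram law and $\langle\nu,G*e\rangle\le\mathcal E(\nu)+\mathcal E(e)/4$ to obtain

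$$\mathcal E(\mu)\le\tfrac12\big(\mathcal E(1_K)+\mathcal E(1_{K''})\big)+2\langle\nu,G*1_K\rangle+2\mathcal E(\nu).$$

We round $\mu$ by systematic sampling. Lay segments of lengths $\mu(0),\mu(1),\dots$ end to end, and keep those hit by a uniformly shifted copy of $\mathbb Z$. This gives an $m$-set $S$ with $E1_S=\mu$ and $\mathrm{Var}|S\cap I|\le\mathrm{dist}(\mu(I),\mathbb Z)$ for every interval $I$. By Eqn. (7),

$$E\,\mathcal E(1_S)\le\mathcal E(\mu)+C\mathcal N(D)+C\|\nu\|_1\log L.$$

Consequently, some $m$-set $S\subset K\cup K'$ satisfies

$$\log\frac{\Delta(S)^2}{\Delta(K)\Delta(K'')}\ge2\langle\nu,V_K\rangle-2\mathcal E(\nu)-C\mathcal N(D)-C\|\nu\|_1\log L.\tag{8}$$

It remains to choose $\nu$. Let $r$ be the number of uncovered points of $D$.

*First, suppose that $r\ge|D|/\log^2L$.* Put $\lambda^2=rL^\theta/2$ and $n=\lambda/\log^2L$. By (R3), at least $r/2$ points of $D$ have $V_K>-g(K)+\lambda$. Let $\nu^+$ spread mass $n$ uniformly over them; this is allowed since $n\le r/4$. Let $\nu^-$ spread mass $n$ uniformly over the $\lceil2n\rceil$ points of $K$ nearest to a minimizer. By Eqn. (5), these have $V_K\le-g(K)+\lambda/2$.

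Thus $2\langle\nu,V_K\rangle\ge n\lambda$, while $\mathcal E(\nu)\le4n^2\log L$. Also $n\lambda=rL^\theta/(2\log^2L)$, whereas $\mathcal N(D)\le Cr\log^3L$. The right side of Eqn. (8) therefore exceeds $\alpha\mathcal N(D)$.

*Second, suppose that $r<|D|/\log^2L$.* Assign each covered point of $D$ to one interval that covers it. This gives nonempty disjoint sets $D_I$. The uncovered points meet at most $|D|/2$ dyadic intervals, so $\sum_I\mathcal N(D_I)\ge\mathcal N(D)/2$. Put

$$a_I=|D_I|/|I|,\qquad n_I=|I|^{1/2}a_I^{3/4},\qquad H=\sum_I|I|\,a_I^{3/4}.$$

Let $\nu_I$ be the uniform mass $n_I$ on $D_I$ minus the uniform mass $n_I$ on $K\cap I^-$, and let $\nu=\sum_I\nu_I$. The positive weights are at most $|I|^{-1/4}$. By (R1), the negative weights at a point sum to at most $CL^{-1/200}$. So $\nu$ is a transfer, and

$$\langle\nu,V_K\rangle\ge\Lambda H,\qquad\|\nu\|_1\le2HL^{-1/200}.$$

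Furthermore, $|I|a_I^{3/4}\ge|I|^{1/4}$, and hence

$$\mathcal N(D_I)\le\log_2(2L)+C|D_I|(1+\log(1/a_I))\le C|I|a_I^{3/4}.$$

It follows that $\mathcal N(D)\le CH$.

To bound the energy, fix a dyadic length $\ell'$. The sum of $\nu_I(J)^2$ over dyadic intervals $J$ of length $\ell'$ vanishes if $\ell'\ge|I|$. Otherwise it is at most

$$Cn_I^2\min(1,\ell'/|D_I|)\le Cn_I^2(\ell'/|D_I|)^{1/2}=C|D_I|(\ell'/|I|)^{1/2}.$$

Let $r_\ell=\sum_{|I|=\ell}|D_I|$. Intervals of equal length are disjoint, so

$$\sum_{|J|=\ell'}\nu(J)^2\le C\Big(\sum_{\ell>\ell'}r_\ell^{1/2}(\ell'/\ell)^{1/4}\Big)^2\le C\sum_{\ell>\ell'}r_\ell(\ell'/\ell)^{1/4}.$$

Summing over $\ell'$ and using Eqn. (7) gives $\mathcal E(\nu)\le C|D|\le CH$.

The right side of Eqn. (8) is thus at least $(2\Lambda-C)H$. None of these constants depends on $\Lambda$ or $\theta$, and we fix $\Lambda$ so that this exceeds $\alpha\mathcal N(D)$. The two cases establish:

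**Lemma 3 (Exchange).** *For $K,K',K''$ and $D$ as above, some $m$-set $S\subset K\cup K'$ satisfies $\Delta(S)^2\ge e^{\alpha\mathcal N(D)}\Delta(K)\Delta(K'')$.*

### 4.3. Separation of supports

Given $K$, the vector $(Z_0,\dots,Z_{m-1})$ is Gaussian with covariance $\Sigma_K=\Phi_K\Phi_K^H$, where $\Phi_K=(\omega^{ik})_{0\le i<m,\,k\in K}$. For supports of size at least $m$, the Bhattacharyya coefficient of two such densities is

$$\mathrm{BC}(K,K')=\int\sqrt{p_Kp_{K'}}=\frac{\sqrt{\det\Sigma_K\det\Sigma_{K'}}}{\det\frac12(\Sigma_K+\Sigma_{K'})}.\tag{9}$$

Keep the assumptions of Section 4.2. Put $J=K'\setminus K$, $R=K\setminus K'$, $\Psi=\Phi_K^{-1}\Phi_J$, and

$$\Gamma=\frac{\det\Sigma_{K\cup K'}}{\det\Sigma_K}=\det(I+\Psi^H\Psi),\qquad\Gamma'=\frac{\det\Sigma_{K'}}{\det\Sigma_K}.$$

The Cauchy–Binet formula gives $\mathrm{BC}^2\le4^{|D|}\Gamma'/\Gamma^2$. Clearly $\Gamma'\le\Gamma$.

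For a second bound, let $\Psi_R$ consist of the rows of $\Psi$ indexed by $R$. Apply Fischer's inequality to $\Phi_K^{-1}\Sigma_{K'}\Phi_K^{-H}$, with blocks indexed by $K\cap K'$ and $R$. It gives $\Gamma'\le\Gamma\det(\Psi_R\Psi_R^H)$.

Each maximal minor of $\Psi_R$ has modulus $\Delta(K'')/\Delta(K)$ for some admissible $K''$. Since $\Gamma\ge\Delta(S)^2/\Delta(K)^2$, Lemma 3 bounds this by $\Gamma e^{-\alpha\mathcal N(D)}$. Hence $\Gamma'\le2^{|D|}\Gamma^3e^{-2\alpha\mathcal N(D)}$. Taking the geometric mean of the two bounds on $\Gamma'$, we obtain:

**Lemma 4 (Separation).** *If $K$ is regular, $|K|=m\le|K'|$, and $D=K\triangle K'$ has at least $L^{1/5}$ points, then $\mathrm{BC}(K,K')^2\le8^{|D|}e^{-\alpha\mathcal N(D)}$.*

## 5. REFINEMENT OF THE NEXT SAMPLE

Consider one block in the Bernoulli model. Suppose that we observe $Z_0,\dots,Z_{m-1}$ in independent complex Gaussian noise of standard deviation $\eta$, and $Z_m$ in such noise of standard deviation $\sigma$. We wish to estimate $Z_m$ to the finer accuracy $\tau$, where

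$$\tau=\sigma e^{-L^{1/4}},\qquad\eta\le e^{-L^2},\qquad\eta\le\tau e^{-L^2/2}.\tag{10}$$

Write $u=\log(1/\sigma)$. Call $K$ *refinable* if one of the following holds:

- (i) $|K|<m$;
- (ii) $|K|=m$, $K$ is typical, and $g(K)\le u-L^{1/4}$;
- (iii) $m<|K|\le m+14$, $K$ is typical, and $g(K)\ge u+2L^{1/4}$.

Fix a refinable $K$. Let $X'$ be drawn from the posterior distribution, with support $K'$ and samples $Z'_i$. Bayes' formula and $\min(1,x)\le\sqrt x$ give, for each $K_1$,

$$P(K'=K_1\mid K)\le w^{|K\triangle K_1|/2}\,\widetilde{\mathrm{BC}}(K,K_1),\tag{11}$$

where $\widetilde{\mathrm{BC}}$ refers to the noisy observations. Passing to a function of the observations can only increase this coefficient.

We use the annihilating filters $P_S(z)=\prod_{k\in S}(z-\omega^k)$, whose coefficients have absolute sum at most $2^L$. Suppose that $|K_1|\le m$ and $K_2\not\subset K_1$. The output of $P_{K_1}$ is pure noise under $K_1$, and has variance at least $e^{-2g(K_1)}$ under $K_2$. The scalar case of Eqn. (9) gives

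$$\widetilde{\mathrm{BC}}(K_1,K_2)\le2e^{g(K_1)}\big(2^L\eta+\sigma1_{|K_1|=m}\big).\tag{12}$$

So the event that $K'\ne K$ and $\min(|K|,|K'|)<m$ has probability at most $e^{CL}\eta$. In case (i), this shows that $K'=K$ except with probability $o(\zeta)$.

In cases (ii) and (iii), let $K^\circ$ maximize $\Delta$ among the $m$-subsets of $K$. It is regular, and $\det\Sigma_K\le L^{14}\det\Sigma_{K^\circ}$. Lagrange interpolation gives $\Sigma_{K_1}\succeq e^{-CL}I$ whenever $|K_1|\ge m$, so adding $\eta^2I$ at most doubles its determinant. For such $K_1$, Eqn. (9) yields

$$\widetilde{\mathrm{BC}}(K,K_1)\le2L^7\,\mathrm{BC}(K^\circ,K_1).$$

By Eqn. (11), Lemma 4 and the choice of $\alpha$,

$$P\big(|K'|\ge m,\ |K^\circ\triangle K'|\ge L^{1/5}\,\big|\,K\big)\le CL^7\sum_{n\ge L^{1/5}}4^n(8we^{-\alpha})^{n/2}=o(\zeta).$$

In case (ii), at most $\exp(CL^{1/5}\log L)$ alternatives remain. By Eqn. (12), each has coefficient at most $4e^{-L^{1/4}}$. So again $K'=K$, except with probability $o(\zeta)$.

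We may assume that all $|X_l|$ and $|X'_l|$ are at most $L$, and that $|Z_i-Z'_i|\le2L\eta$ for $i<m$. Indeed, $X$ and $X'$ have the same joint law with the observations, and $K$ has prior probability at least $e^{-CL}$. The exceptions thus have conditional probability at most $e^{CL-L^2}$. For $|S|\le m$, the monic filter $z^{m-|S|}P_S(z)$ now gives

$$|Z_m-Z'_m|\le2^{L+1}L\eta+2L\sum_{x\in(K\cup K')\setminus S}e^{V_S(x)}.\tag{13}$$

In cases (i) and (ii), take $S=K$, so that the sum is empty.

In case (iii), obtain $S$ from $K\cup K'$ by deleting the $|K\cup K'|-m\le L^{1/5}+14$ points of $K$ nearest to a minimizer of $V_K$. Inserting or deleting one point changes $V$ by at most $\log L$. By Eqn. (5), the deleted points have $V_S\le-g(K)+CL^{1/5}\log L$, while $\log\tau\ge-g(K)+L^{1/4}$.

In all three cases, Eqn. (13) shows that $P(|Z_m-Z'_m|>\tau\mid K)\le\zeta$.

Define the *local estimator* as follows. If some disc of radius $2\tau$ with rational center has posterior probability at least $1-\sqrt\zeta$ of containing $Z_m$, output the first such center in a fixed enumeration. Otherwise declare an erasure. Markov's inequality, applied to the posterior mass outside the disc of radius $\tau$ about the true $Z_m$, gives:

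**Lemma 5 (Refinement).** *Under Eqn. (10), the probability that the local estimator outputs a value farther than $2\tau$ from $Z_m$ is at most $\sqrt\zeta$. The probability that $K$ is refinable and the estimator erases is also at most $\sqrt\zeta$.*

It remains to count the refinable supports. The probability that $K$ is not refinable equals

$$s_m+P(|K|=m,\text{ (ii) fails})-P(\text{(iii) holds}).\tag{14}$$

We show that the last term pays for the middle one, whatever the value of $\sigma$. Let $\pi_m=P(|K|=m)$. If $|m-\Omega L|>L^{1/2+\theta/4}$, then $\pi_m\le\zeta$ and there is nothing to show. Otherwise $\pi_{m+j}\ge\pi_m/2$ for $1\le j\le14$. With $g_*=-\min_{x\in\mathbb Z_L}\mathcal B(x)$, Lemma 2 gives

$$P(|K|=m,\text{ (ii) fails})\le\pi_mP(g_*>u-2L^{1/4})+\zeta,$$

$$P(\text{(iii) holds})\ge7\pi_mP(g_*\ge u+3L^{1/4})-\zeta.$$

Let $\mathcal B'$ be an independent copy of $\mathcal B$, and let $a=L^{-1/5}$. The process $\sqrt{1-a^2}\,\mathcal B+a\mathcal B'$ has the law of $\mathcal B$. Evaluate it at the minimizer of $\mathcal B$. With conditional probability greater than $1/7$, the value of $\mathcal B'$ there is at least one standard deviation below zero. If also $|g_*|\le L^{3/5}$, the new minimum is at most

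$$-g_*+L^{1/5}-cL^{3/10}\le-g_*-5L^{1/4}.$$

Since $P(|g_*|>L^{3/5})\le\zeta$, we conclude that

$$7P(g_*\ge u+3L^{1/4})\ge P(g_*>u-2L^{1/4})-\zeta.$$

Inserting these bounds in Eqn. (14), we arrive at:

**Lemma 6 (Balance).** *For every $m$ and $\sigma$, the probability that $K$ is not refinable is at most $s_m+3\zeta$.*

## 6. SUFFICIENT SAMPLING DENSITY

Let $N$ be a large power of two, and let $L$ be the least power of two with $L^{\theta/2}\ge20\log N$. Then $L\le C(\log N)^{2/\theta}$ and $\zeta\le N^{-20}$. Let $M=N/L$. We work in the Bernoulli model and suppose that every sample has an error of modulus at most $e^{-3L^3}$.

Put $t_m=(2L-m)L^2$. The decoder runs through the steps $(m,t)$, with $m=0,\dots,L-1$ and, for each $m$, $t=-L,\dots,t_m-1$. Step $(m,t)$ uses

$$\sigma=N^{10}e^{-t},\qquad\eta=N^{10}e^{-t_{m-1}},$$

which satisfy Eqn. (10). There are at most $3L^4$ steps.

Let $U_{m,t}$ be the set of blocks whose support is not refinable at step $(m,t)$. It depends only on the supports. By Lemma 6, it is a Bernoulli set of density at most $s_m+1/M$. By Lemma 1 and averaging, we can fix sets $T_m$ with $|T_m|\le s_mM+M^{1-2\kappa}+1$ such that

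$$\|F_{T_m,U_{m,t}}v\|\ge M^{-3}\|v\|\quad\text{for all }v\text{ and all steps }(m,t),\tag{15}$$

except with probability $3L^4M^{-3}$. By Eqn. (2), the pattern has

$$p\le\Omega N+L(M^{1-2\kappa}+1)\le q+N^{1-\kappa}.$$

We maintain the following invariant. Before step $(m,t)$, each $Z_{j,i}$ with $i<m$ is known to within $e^{-t_i}$, and each $Z_{j,m}$ to within $e^{-t}$. For $t=-L$, the estimate $0$ of $Z_{j,m}$ will do, provided that all $|X(k)|\le L$.

At step $(m,t)$, the decoder adds fresh Gaussian noise of standard deviations $\eta$ and $\sigma$ to its estimates, and applies the local estimator to every block. Given the signal and any past satisfying the invariant, this input is within total variation distance $\sqrt L\,N^{-10}$ of the observation in Section 5. This holds however the existing errors depend on the signal. So Lemma 5 applies. Except with probability $M(2\sqrt\zeta+\sqrt L\,N^{-10})$, all erased blocks lie in $U_{m,t}$ and all outputs are accurate to $2\tau$.

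The decoder subtracts the unerased terms from Eqn. (1), and finds the erased ones by least squares. By Eqn. (15), all errors are now at most

$$N^4\big(2\tau+e^{-3L^3}\big)\le e^{-t-1},$$

because $\tau=N^{10}e^{-t-L^{1/4}}$, $t\le2L^3$ and $L^{1/4}/\log N\to\infty$. This restores the invariant.

At the end, all $Z_{j,m}$, and hence all $X(k)$, are known to within $e^{-L^3}$. With probability at least $1-4N^{-9}$, every nonzero coefficient exceeds $2N^{-5}$ in modulus. Thresholding at $N^{-5}$ then returns the support.

The total failure probability is at most $N^{-2}$ in the Bernoulli model, and at most $CN^{-3/2}$ after conditioning on $|\underline K|=q$. Also, all samples have modulus below $N$ except with probability $Ne^{-N^2}$. Thus $O(L^3)$ bits per sample provide the required precision, which gives our main result.

**Theorem 2 (Sufficient Condition).** *There is an absolute constant $\kappa>0$, and for each $\Omega\in(0,1)$ a constant $C\ge1$, with the following property. For the signal model of Section 2 and every sufficiently large power of two $N$, there are a pattern with*

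$$p\le q+N^{1-\kappa}$$

*and a randomized decoder that, with probability at least $1-1/N$, recovers $\underline K$ exactly and every coefficient to within $N^{-5}$. The sample errors may depend arbitrarily on the signal, provided that their modulus is at most $\exp(-(\log N)^C)$. In particular, uniform scalar quantization with $O((\log N)^C)$ bits per sample suffices.*

For comparison, take a random pattern with $q\le p\le q+N^{1-\kappa}$, in Gaussian noise. If $\beta\to\infty$ with $\log\beta=o(N^\kappa)$, Theorem 1 gives $h(\delta)\ge\Omega\log(1/\Omega)-o(1)$. A constant fraction of the frequencies is then misclassified.

## 7. FIXED SIGNAL-TO-NOISE RATIO

We finally return to the regime of [3], where $\beta$ is fixed and $N\to\infty$. We assume only that $E\|z\|^2\le p/\beta$, so the distortion need not be white, Gaussian, or independent of the signal.

With $C$ as in Theorem 2, let $N_0$ be the largest power of two satisfying $(\log N_0)^C\le\frac14\log\beta$. Repeat the pattern of length $N_0$ periodically, and let $N$ be a multiple of $N_0$. As in Eqn. (1), a unitary DFT across the periods splits the problem into $N/N_0$ problems of length $N_0$, up to known phases. As $N\to\infty$, the signal in each of them converges in total variation to the Bernoulli model.

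By Parseval's formula and Markov's inequality, the expected fraction of these problems with a sample error above $\beta^{-1/4}$ is at most $N_0\beta^{-1/2}\le1/N_0$. Section 6 applies to the others. The expected fraction of failures is therefore at most $2/N_0+o(1)$.

If the estimated coefficients are clipped to modulus $\log N_0$, their mean square error is $O(\log^2N_0/N_0)$ in the limit. The redundancy is at most $N_0^{-\kappa}$. Since $\log N_0$ is of order $(\log\beta)^{1/C}$, we have shown:

**Theorem 3 (Redundancy at Fixed SNR).** *For each $\Omega\in(0,1)$ there is $c>0$ such that, for every sufficiently large $\beta$, some periodic pattern with*

$$\rho\le\Omega+\exp(-(\log\beta)^c)$$

*has the following property. For the signal model of Section 2 and any distortion with $E\|z\|^2\le p/\beta$, a randomized decoder makes both $\delta$ and $E\|\hat X-X\|^2/N$ at most $\exp(-(\log\beta)^c)$, for all sufficiently large multiples $N$ of the period.*

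In the marginal-based quantization model of [3], a coding rate of $R$ bits per source symbol gives $\beta=2^{R/\rho}/\Omega\ge2^R$. A redundancy $\exp(-R^c)$ then suffices for $\delta$ to vanish as $R\to\infty$. The idealized orthogonal pattern, and random patterns, require a redundancy of order at least $1/R$. This is consistent with Eqn. (4), because ill-conditioning lowers the determinant on its right side.

We have not determined the optimal redundancy, and do not know whether it can be a negative power of $\beta$. Our exponents are not optimized, and the local estimator sums over all $2^L$ supports of a block, so the construction is not meant as a practical design.
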